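# Contention Resolution beyond the ℓ-fold union of a matroid via cyclic flats

Claude

*Autonomous unpublished manuscript*

**Abstract**

The correlation gap $\kappa(\mathcal M)$ of a loopless matroid $\mathcal M$ is the worst-case fraction of the value of a point in the matroid polytope that survives independent rounding. It equals the best balance of an offline contention resolution scheme for $\mathcal M$. Chekuri, Song and Zhang [CSZ24] proved the tight bound $\kappa(\mathcal M)\ge 1-\frac{\ell^\ell e^{-\ell}}{\ell!}$ when $\mathcal M$ is the $\ell$-fold union of a matroid.

We prove the same bound for every loopless matroid in which any two distinct nested cyclic flats differ in rank by at least $\ell$. For $\ell\ge2$ this class strictly contains the $\ell$-fold unions. The bound follows from an inequality, with an explicit additive error, that holds for all loopless matroids.

We also determine which loopless matroids have correlation gap close to 1. Let $\sigma(\mathcal M)$ be the largest ratio $s/r(S)$ such that the restriction $\mathcal M|S$ has a direct sum of $s$ parallel pairs as a minor. We show that $\frac14\sigma(\mathcal M)\le 1-\kappa(\mathcal M)\le\frac65\sigma(\mathcal M)^{1/3}$, and that both exponents are optimal.

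## 1 Introduction

We study how much rank is lost when a point of a matroid polytope is rounded independently. We first fix notation; see [Oxl11] for background. Throughout, $\mathcal M$ is a loopless matroid on a finite nonempty set $N$, with rank function $r$ and closure operator $\operatorname{cl}$. The *nullity* of a set $A$ is $\nu(A)=|A|-r(A)$. Writing $x(A)=\sum_{i\in A}x_i$, the matroid polytope is
$$\mathcal P(\mathcal M)=\{x\in\mathbb R_+^N: x(A)\le r(A)\text{ for all }A\subseteq N\}.$$
The uniform matroid of rank $\ell$ on $n$ elements is $\mathcal U_{\ell,n}$, and $\mathcal U_{1,2}$ is called a *parallel pair*. We write $a_+=\max(a,0)$.

**Correlation gap:** Let $R(x)$ be a random set that contains each element $i$ independently with probability $x_i$.

**Definition 1.** *The correlation gap of $\mathcal M$ is*
$$\kappa(\mathcal M)=\inf_{x\in\mathcal P(\mathcal M),\,x\ne0}\frac{\mathbf E[r(R(x))]}{x(N)}.$$

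This is the correlation gap of the set function $r$ in the sense of [ADSY10], and weighted rank functions have no smaller gap [HKLV25, Theorem 1.1]. A *$c$-balanced contention resolution (CR) scheme* is given $x\in\mathcal P(\mathcal M)$ and $R(x)$. It outputs an independent subset of $R(x)$ that contains each $i$ with probability at least $cx_i$. By [CVZ14, Theorem 4.6] and the result just quoted, $\kappa(\mathcal M)$ is the largest $c$ for which such a scheme exists.

Put
$$\delta_\ell=\frac{\ell^\ell e^{-\ell}}{\ell!}\sim\frac1{\sqrt{2\pi\ell}}.$$
Every matroid has $\kappa(\mathcal M)\ge1-1/e$ [CCPV07]. Uniform matroids satisfy $\kappa(\mathcal U_{\ell,n})\ge1-\delta_\ell$, with equality in the limit $n\to\infty$ [Yan11, BFGG22, KS23]. Husić, Koh, Loho and Végh [HKLV25] improve on $1-1/e$ in terms of rank and girth. For fixed girth, their improvement vanishes as the rank grows.

**ℓ-fold union of a matroid:** The independent sets of the $\ell$-fold union $\mathcal M^\ell$ are the unions of $\ell$ independent sets of $\mathcal M$. The closest earlier result is the theorem of Chekuri, Song and Zhang [CSZ24] that $\kappa(\mathcal M^\ell)\ge1-\delta_\ell$, whatever the rank. Their proof decomposes $x$ into independent sets of $\mathcal M$, so it depends on the union structure. The same class was later shown to have online [AGP+25] and dynamic [FKLS26] schemes with balance $1-O(\sqrt{\log\ell/\ell})$.

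Because of $\mathcal U_{\ell,n}$, the constant of [CSZ24] cannot be raised for the class as a whole. We show instead that it holds under a weaker hypothesis. We also answer, for offline schemes, a question stated in [FKLS26]: which classes of matroids admit CR schemes with balance tending to 1?

**Cyclic flats:** A *cyclic flat* is a flat that is a (possibly empty) union of circuits. The cyclic flats and their ranks determine a matroid on $N$; see [BdM08].

**Definition 2.** *For an integer $\ell\ge1$, let*
$$D_\ell(\mathcal M)=\max\sum_{k=1}^h\big(\ell-r(F_k)+r(F_{k-1})\big)_+,$$
*where the maximum is over all $h\ge0$ and all chains $F_0\subsetneq\dots\subsetneq F_h$ of cyclic flats. We call $\mathcal M$* $\ell$-separated *if $D_\ell(\mathcal M)=0$, that is, if $r(F')-r(F)\ge\ell$ for all cyclic flats $F\subsetneq F'$.*

The cyclic flats of $\mathcal M^\ell$ have ranks divisible by $\ell$ (Lemma 2.3), so $\mathcal M^\ell$ is $\ell$-separated. The converse fails for $\ell\ge2$. For example, take the parallel connection of two copies of $\mathcal U_{\ell+1,n}$ at one element, with $n\ge\ell+2$. Its cyclic flats have ranks $0,\ell+1,\ell+1,2\ell+1$. It is connected and $\ell$-separated, but it is not a $k$-fold union for any $k\ge2$.

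**Main results:** Our first theorem contains that of [CSZ24] as a special case.

**Theorem 1.1.** *For every loopless matroid $\mathcal M$, integer $\ell\ge1$ and $x\in\mathcal P(\mathcal M)$,*
$$\mathbf E[r(R(x))]\ \ge\ (1-\delta_\ell)\,x(N)-\delta_\ell\,D_\ell(\mathcal M).$$
*In particular, $\kappa(\mathcal M)\ge1-\frac{\ell^\ell e^{-\ell}}{\ell!}$ whenever $\mathcal M$ is $\ell$-separated.*

The second theorem gives a condition that is both necessary and sufficient for a gap close to 1. Let $s(\mathcal M)$ be the largest $s$ such that a direct sum of $s$ parallel pairs is a minor of $\mathcal M$, and let
$$\sigma(\mathcal M)=\max_{\emptyset\ne S\subseteq N}\frac{s(\mathcal M|S)}{r(S)}.$$

**Theorem 1.2.** *For every loopless matroid $\mathcal M$,*
$$\tfrac14\,\sigma(\mathcal M)\ \le\ 1-\kappa(\mathcal M)\ \le\ \tfrac65\,\sigma(\mathcal M)^{1/3}.$$
*Each inequality is tight up to a constant factor on some sequence of matroids with $0<\sigma\to0$.*

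The first inequality is easy, since it only embeds copies of the familiar rank-one example. The content is the second, which says that there is no other obstruction. Theorem 1.2 does not subsume Theorem 1.1: for $\mathcal U_{\ell,n}$ with $n>\ell$ we have $\sigma=1/\ell$, and it gives only a loss of $O(\ell^{-1/3})$.

**Motivation and some applications:** One aim of [CSZ24] was to say what makes a matroid constraint loose. Theorem 1.2 describes this in terms of the matroid itself: a sequence of loopless matroids has CR schemes with balance tending to 1 exactly when $\sigma\to0$.

We also obtain bounds for concrete classes.

- If $\mathcal M$ is $k$-separated, the bound of [CSZ24] improves to $\kappa(\mathcal M^\ell)\ge1-\delta_{k\ell}$ (Corollary 3.1).
- The bound $1-\delta_\ell$ holds for every loopless matroid induced by an integer polymatroid whose nonzero marginal values are at least $\ell$ (Corollary 3.1).
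- For integers $0\le b<2a$, the $(a,b)$-sparsity matroid of a loopless multigraph has $\kappa\ge1-1/\sqrt{2\ell}$, where $\ell=\min(a,2a-b)$ (Corollary 4.1). Here $a$ and $b$ may be coprime.

Our proofs grow the random set in continuous time, following the Poisson clock argument of [CCPV07]. For matroids, that argument applies the inequality $x(A)\le r(A)$ to the closure of the current set. We apply it to the closure of the circuits in the current set, and we let the process run beyond time 1. Using many pivotal elements to force a sharp transition is an idea of Margulis [Mar74], developed for codes by Tillich and Zémor [TZ00]; separation plays that role here. The exact constant comes from the Stein equation of the Gamma distribution [Luk94].

## 2 Preliminaries

For $A\subseteq N$, let $\operatorname{cyc}(A)=\{i\in A:i\in\operatorname{cl}(A-i)\}$ be the union of the circuits contained in $A$, and put
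$$Z(A)=\operatorname{cl}(\operatorname{cyc}(A)).$$
Then $Z(A)$ is a cyclic flat, and $Z$ is monotone under inclusion. We write $A+i=A\cup\{i\}$ and $A-i=A\setminus\{i\}$, whether or not $i\in A$.

**Definition 3.** *An element $i\in N$ is* critical *for $A$ if $Z(A+i)\ne Z(A-i)$.*

**Lemma 2.1.** *Let $A\subseteq N$ and $i\in N$.*

*(a) $r(Z(A))=|\operatorname{cyc}(A)|-\nu(A)$.*

*(b) If $i$ is critical for $A$, then $i\in\operatorname{cl}(A-i)$.*

*(c) If $i\in\operatorname{cl}(A-i)$ and $i\notin Z(A)$, then $i\notin A$ and $i$ is critical for $A$.*

*Proof.* (a) The elements of $A\setminus\operatorname{cyc}(A)$ are coloops of $\mathcal M|A$, so deleting them preserves nullity.

(b) Otherwise $A+i$ and $A-i$ contain the same circuits.

(c) We have $i\in Z(A+i)$ and $i\notin Z(A)$. Hence $A+i\neq A$, so $A=A-i$ and $Z(A+i)\ne Z(A-i)$. ∎

The next lemma connects critical elements with minors.

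**Lemma 2.2.** *Let $B\subseteq A\subseteq N$. At most $s(\mathcal M)$ elements of $(A\setminus B)\cap\operatorname{cl}(B)$ are critical for $A$.*

*Proof.* Let $E$ be the set of these elements, and let $i\in E$. Then $i\in\operatorname{cyc}(A)$. If $\operatorname{cyc}(A)=\operatorname{cyc}(A-i)+i$, then $i\in Z(A-i)$, and so $Z(A)=Z(A-i)$. This contradicts criticality. Hence there is an element $i'\neq i$ in $\operatorname{cyc}(A)\setminus\operatorname{cyc}(A-i)$. It satisfies
$$r(A-i)=r(A-i')=r(A),\qquad r(A-i-i')=r(A)-1.$$
Thus $\{i,i'\}$ is a circuit of the dual matroid $(\mathcal M|A)^*$.

Since $B\subseteq A\setminus E$ and $E\subseteq\operatorname{cl}(B)$, the set $A\setminus E$ spans $A$. So $E$ is independent in $(\mathcal M|A)^*$. It follows that the elements $i'$ are distinct and lie outside $E$. The restriction of $(\mathcal M|A)^*$ to $\{i,i':i\in E\}$ is therefore a direct sum of $|E|$ parallel pairs. This matroid is self-dual, so it is also a minor of $\mathcal M$. ∎

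For the applications we use a construction of Edmonds and Rota (see [Oxl11, Chapter 11]). Let $f:2^N\to\mathbb Z$ be monotone and submodular, with $f(\{i\})\ge1$ for all $i$. The sets $I$ such that $|A|\le f(A)$ for all nonempty $A\subseteq I$ are the independent sets of a loopless matroid $\mathcal M_f$. If $f(\emptyset)=0$, its rank function is
$$r_f(S)=\min_{T\subseteq S}\big(f(T)+|S\setminus T|\big).$$
By the matroid union theorem, $\mathcal M^\ell=\mathcal M_f$ for $f=\ell r$.

**Lemma 2.3.** *The matroid $\mathcal M_f$ has the following properties.*

*(a) If $C$ is a circuit and $i\in C$, then $f(C-i)=f(C)=|C|-1$.*

*(b) If $f(\emptyset)=0$, then $r_f(F)=f(F)$ for every cyclic flat $F$.*

*(c) If $\mathcal M_f|K$ is connected and $|K|\ge2$, then $r_f(K)=f(K)$.*

*Proof.* These facts are standard, and we include the short arguments.

(a) We have $|C|-1\le f(C-i)\le f(C)<|C|$.

(b) Let $T$ attain the minimum for $r_f(F)$. An element $i\in F\setminus T$ would have $r_f(F-i)<r_f(F)$, although it lies in a circuit inside $F$. So $T=F$.

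(c) Let $I$ be a basis of $K$, and call a nonempty set $A\subseteq I$ *full* if $f(A)=|A|$. By submodularity, two intersecting full sets have a full union. For $i\in K\setminus I$ with fundamental circuit $C_i$, the set $C_i-i$ is full by (a). Let $A$ be a maximal full set. Each $C_i-i$ lies in $A$ or in $I\setminus A$, so connectivity forces $A=I$. By (a) and submodularity, $f(I+i)=f(I)$ for all $i\in K\setminus I$. Hence $f(K)=f(I)=|I|$. ∎

Finally, we solve the Stein equation for the Gamma distribution with shape $\ell$ and mean 1.

**Lemma 2.4.** *For every integer $\ell\ge1$ there is a continuously differentiable $V:[0,\infty)\to\mathbb R$ with the following properties.*

*(a) $V(t)\to0$ as $t\to\infty$, and $0\le-V'(t)\le\ell\delta_\ell$ for all $t$.*

*(b) For all $y\in[0,1]$ and $t\ge0$, with $p=\min(ty,1)$,*
$$(y-p)_+\le\delta_\ell\,y+(y-p)V(t)+\frac p\ell V'(t).$$

*Proof.* Write $\delta=\delta_\ell$, and let
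$$I_0(t)=\int_0^1u^{\ell-1}e^{\ell t(1-u)}du,\qquad I_1(t)=\int_1^\infty u^{\ell-1}e^{\ell t(1-u)}du.$$
Define $V=1-\ell\delta I_0$ on $[0,1]$ and $V=\ell\delta I_1$ on $[1,\infty)$. The definitions agree at 1, because $I_0(1)+I_1(1)=e^\ell(\ell-1)!/\ell^\ell=1/(\ell\delta)$.

Integrating the identity
$$\frac{\partial}{\partial u}\Big(u^\ell e^{\ell t(1-u)}\Big)=\big(\ell(1-t)+\ell t(1-u)\big)u^{\ell-1}e^{\ell t(1-u)}$$
gives $\ell(1-t)I_0+tI_0'=1$ and $\ell(1-t)I_1+tI_1'=-1$. On both intervals, therefore,
$$(1-t)_+=\delta+(1-t)V(t)+\frac t\ell V'(t).\tag{1}$$
In particular, both one-sided derivatives of $V$ at 1 equal $-\ell\delta$.

Differentiation under the integral shows that $V$ is decreasing, concave on $[0,1]$, and convex on $[1,\infty)$. So $-V'$ is largest at $t=1$. Dominated convergence gives $V(t)\to0$. This proves (a).

If $ty\le1$, then (b) is equation (1) multiplied by $y$. Otherwise $t>1$ and $y\le p\le ty$, and the left side of (b) is 0. The right side is an affine function of $p$. At $p=ty$ it equals 0 by (1), and at $p=y$ it equals $y(\delta+V'(t)/\ell)\ge0$ by (a). It is therefore nonnegative in between. ∎

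## 3 Proof of the Correlation Gap

Fix $x\in\mathcal P(\mathcal M)$. We want an upper bound on the loss
$$L(x)=x(N)-\mathbf E[r(R(x))]=\mathbf E[\nu(R(x))].$$
Let $(U_i)_{i\in N}$ be independent and uniform on $(0,1)$. For $t\ge0$ define
$$p_i(t)=\min(tx_i,1),\qquad R_t=\{i:U_i\le p_i(t)\},\qquad Z_t=Z(R_t).$$
The sets $R_t$ and $Z_t$ increase with $t$, and $R_1$ is distributed as $R(x)$.

For any $\varphi:2^N\to\mathbb R$, the function $t\mapsto\mathbf E[\varphi(R_t)]$ is continuous, piecewise polynomial and eventually constant. Statements involving derivatives are meant for all but finitely many $t$. Multilinearity gives the Margulis–Russo formula
$$\frac d{dt}\mathbf E[\varphi(R_t)]=\sum_ip_i'(t)\,\mathbf E[\varphi(R_t+i)-\varphi(R_t-i)].\tag{2}$$

For each element we track two probabilities:
$$q_i(t)=\Pr[i\in\operatorname{cl}(R_t-i)],\qquad b_i(t)=\Pr[i\text{ is critical for }R_t].$$
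Both events are independent of $U_i$. The function $q_i$ is nondecreasing, and $q_i(0)=0$ because $\mathcal M$ has no loops. Hence $q_i'\ge0$ and $\int_0^\infty q_i'\le1$. Define
$$\Lambda(t)=\sum_i\int_0^t\big(x_i-p_i(u)\big)q_i'(u)\,du,\qquad \beta(t)=\sum_ip_i'(t)\,b_i(t).$$
Thus $\beta(t)$ is the expected rate at which the cyclic flat $Z_t$ changes. Both theorems rest on part (c) of the next lemma.

**Lemma 3.1.** *The following hold.*

*(a) $L(x)=\Lambda(1)=\sum_i\int_0^\infty(x_i-p_i)_+\,q_i'\,dt$.*

*(b) $\frac d{dt}\mathbf E[r(Z_t)]=\sum_ip_i(t)q_i'(t)$.*

*(c) $\Lambda(t)\le\beta(t)$.*

*Proof.* The difference $\nu(A+i)-\nu(A-i)$ is the indicator of $i\in\operatorname{cl}(A-i)$. By (2),
$$\frac d{dt}\mathbf E[\nu(R_t)]=\sum_ip_i'q_i.\tag{3}$$

(a) Integrating (3) over $[0,1]$, and then integrating by parts, we get
$$L(x)=\sum_i\int_0^1x_iq_i\,dt=\sum_i\int_0^1x_i(1-t)q_i'\,dt=\Lambda(1).$$
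The second equality in (a) holds because $p_i(t)\le x_i$ for $t\le1$ and $p_i(t)\ge x_i$ for $t\ge1$.

(b) Independence gives $\mathbf E|\operatorname{cyc}(R_t)|=\sum_ip_iq_i$. By Lemma 2.1(a), $\mathbf E[r(Z_t)]=\sum_ip_iq_i-\mathbf E[\nu(R_t)]$. Differentiate and use (3).

(c) By (b), $\Lambda(t)=\sum_ix_iq_i(t)-\mathbf E[r(Z_t)]$. Since $x\in\mathcal P(\mathcal M)$, we always have $r(Z_t)\ge x(Z_t)$. Therefore
$$\begin{aligned}\Lambda(t)&\le\sum_ix_i\big(q_i(t)-\Pr[i\in Z_t]\big)\\&\le\sum_ix_i\Pr[i\in\operatorname{cl}(R_t-i),\ i\notin Z_t]\\&\le\sum_ix_i\big(1-p_i(t)\big)b_i(t).\end{aligned}$$
The last step uses Lemma 2.1(c) and independence. Finally, $x_i(1-p_i)\le p_i'$, because $p_i'=x_i$ whenever $p_i<1$. ∎

In an $\ell$-separated matroid, each change of $Z_t$ raises its rank by at least $\ell$. We can then bound $\beta$ by part (b) and insert the result into part (c). In a general matroid, $D_\ell$ pays for the smaller changes. The following is Theorem 1.1.

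**Theorem 3.1.** *For every integer $\ell\ge1$ and $x\in\mathcal P(\mathcal M)$, we have $L(x)\le\delta_\ell\big(x(N)+D_\ell(\mathcal M)\big)$.*

*Proof.* For a cyclic flat $F$, let $d(F)$ be the maximum of the sum in Definition 2 over the chains that end at $F$. Then $0\le d(F)\le D_\ell(\mathcal M)$. For cyclic flats $F\subsetneq F'$, extending a chain shows that
$$d(F')\ge d(F)+\big(\ell-r(F')+r(F)\big)_+.$$
So $d$ is monotone, and $r+d$ increases by at least $\ell$ from $F$ to $F'$.

Let $\bar d(t)=\mathbf E[d(Z_t)]$. Then $\bar d'\ge0$ and $\int_0^\infty\bar d'\le D_\ell(\mathcal M)$. Apply (2) to $\varphi(A)=r(Z(A))+d(Z(A))$, and use Lemma 3.1(b) and (c). This gives
$$\ell\Lambda(t)\le\ell\beta(t)\le\sum_ip_i(t)q_i'(t)+\bar d'(t).\tag{4}$$

Let $V$ be the function of Lemma 2.4. Since $\Lambda$ is bounded, $\Lambda(0)=0$ and $V(t)\to0$, integration by parts has no boundary terms. Using (4) and $0\le-V'\le\ell\delta_\ell$, we obtain
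$$\begin{aligned}\sum_i\int_0^\infty(x_i-p_i)Vq_i'\,dt&=\int_0^\infty V\Lambda'\,dt=\int_0^\infty(-V')\Lambda\,dt\\&\le-\sum_i\int_0^\infty\frac{p_i}\ell V'q_i'\,dt+\delta_\ell D_\ell(\mathcal M).\end{aligned}$$
Combining this with Lemma 3.1(a) and Lemma 2.4(b) yields
$$\begin{aligned}L(x)&\le\sum_i\int_0^\infty\Big(\delta_\ell x_i+(x_i-p_i)V+\frac{p_i}\ell V'\Big)q_i'\,dt\\&\le\delta_\ell\,x(N)+\delta_\ell D_\ell(\mathcal M).\end{aligned}$$
∎

Call a monotone submodular function $f:2^N\to\mathbb Z$ *$\ell$-coarse* if $f(\{i\})\ge\ell$ for all $i$, and $f(B)-f(A)$ is either 0 or at least $\ell$ whenever $\emptyset\ne A\subseteq B$.

**Corollary 3.1.** *(a) If $f$ is $\ell$-coarse and $f(\emptyset)=0$, then $\kappa(\mathcal M_f)\ge1-\delta_\ell$.*

*(b) If $\mathcal M$ is $k$-separated, then $\kappa(\mathcal M^\ell)\ge1-\delta_{k\ell}$.*

*Proof.* (a) Distinct nested flats have distinct ranks, so $\mathcal M_f$ is $\ell$-separated by Lemma 2.3(b).

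(b) Let $F$ be a cyclic flat of $\mathcal M^\ell$. By Lemma 2.3(a) with $f=\ell r$, the set $F$ is a union of circuits of $\mathcal M$. So its closure $\operatorname{cl}(F)$ in $\mathcal M$ is a cyclic flat of $\mathcal M$. By Lemma 2.3(b), the rank of $F$ in $\mathcal M^\ell$ is $\ell\,r(\operatorname{cl}(F))$. Hence $\mathcal M^\ell$ is $k\ell$-separated. ∎

Every matroid is 1-separated, and the case $k=1$ is the theorem of [CSZ24].

## 4 Proof of the Characterization

We keep the notation of Section 3. We first show that a large loss forces $\Lambda$ to have a large integral.

**Lemma 4.1.** *For every $\theta\ge0$,*
$$L(x)\le\theta+\frac12\Big(x(N)\int_0^\infty(\Lambda(t)-\theta)_+\,dt\Big)^{1/2}.$$

*Proof.* We may assume that $L(x)>\theta$ and that the integral is finite. We have $\Lambda(0)=0$ and $\Lambda(1)=L(x)$, and the eventual constant value of $\Lambda$ is at most $\theta$. So there are $t_0<1<t_1$ with $\Lambda(t_0)=\Lambda(t_1)=\theta$. Each $x_i-p_i(t)$ is nonnegative for $t\le1$ and nonpositive for $t\ge1$. Hence
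$$\sum_i\int_{t_0}^{t_1}|x_i-p_i|\,q_i'\,dt=2(L(x)-\theta).$$
Also $|x_i-p_i|\le x_i|1-t|$, so $(x_i-p_i)^2\le x_i\cdot(1-t)(x_i-p_i)$. By Cauchy–Schwarz,
$$4(L(x)-\theta)^2\le\Big(\sum_i\int_{t_0}^{t_1}x_iq_i'\,dt\Big)\int_{t_0}^{t_1}(1-t)\Lambda'(t)\,dt.$$
The first factor is at most $x(N)$. The second equals $\int_{t_0}^{t_1}(\Lambda-\theta)\,dt$, by integration by parts. ∎

Let $h(\mathcal M)$ be the largest $h$ for which there is a chain $F_0\subsetneq\dots\subsetneq F_h$ of cyclic flats.

**Lemma 4.2.** *For every $x\in\mathcal P(\mathcal M)$,*

*(a) $L(x)\le\frac12\sqrt{h(\mathcal M)\,x(N)}$, and*

*(b) $L(x)\le\frac65\,s(\mathcal M)^{1/3}\,x(N)^{2/3}$.*

*Proof.* (a) Let $\varphi(A)$ be the length of a longest chain of cyclic flats ending at $Z(A)$. By (2), $\beta(t)\le\frac d{dt}\mathbf E[\varphi(R_t)]$, so $\int_0^\infty\beta\le h(\mathcal M)$. Now use Lemma 3.1(c) and Lemma 4.1 with $\theta=0$.

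(b) Write $s=s(\mathcal M)$ and $X=x(N)$. If $s=0$, then $\mathcal M$ has no circuit and $L(x)=0$. So we may assume $s,X>0$. Fix $\eta>0$, and set $R_t=\emptyset$ and $q_i(t)=0$ for $t<0$. We split the critical elements according to whether they were already spanned at time $t-\eta$. Let
$$c_i(t)=\Pr\big[i\text{ is critical for }R_t\text{ and }i\in\operatorname{cl}(R_{t-\eta}-i)\big].$$
By Lemma 2.1(b),
$$b_i(t)\le c_i(t)+q_i(t)-q_i(t-\eta).\tag{5}$$

We claim that $\sum_ip_i'(t)c_i(t)\le s/\eta$. For $t<\eta$ every $c_i(t)$ is 0. For $t\ge\eta$, apply Lemma 2.2 to $B=R_{t-\eta}$ and $A=R_t$, and take expectations. The event defining $c_i(t)$ is independent of $U_i$, so
$$\sum_i\big(p_i(t)-p_i(t-\eta)\big)c_i(t)\le s.$$
Concavity of $p_i$ gives $p_i(t)-p_i(t-\eta)\ge\eta\,p_i'(t)$, and the claim follows.

From Lemma 3.1(c), inequality (5) and $p_i'\le x_i$, we now get
$$\Big(\Lambda(t)-\frac s\eta\Big)_+\le\sum_ix_i\big(q_i(t)-q_i(t-\eta)\big).$$
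The integral of the right side over $[0,\infty)$ is at most $\eta X$. Lemma 4.1 therefore gives
$$L(x)\le\frac s\eta+\frac{X\sqrt\eta}2.$$
For $\eta=(4s/X)^{2/3}$ the right side is $3\cdot4^{-2/3}s^{1/3}X^{2/3}$, and $3\cdot4^{-2/3}<6/5$. ∎

To turn these additive bounds into bounds on $\kappa$, we locate a worst point. A closely related statement appears in [HKLV25].

**Lemma 4.3.** *There is a point $x\in\mathcal P(\mathcal M)$ with nonempty support $S$ such that $x(N)=r(S)$ and $L(x)=(1-\kappa(\mathcal M))\,x(N)$.*

*Proof.* Let $\varepsilon=1-\kappa(\mathcal M)=\sup L(x)/x(N)$. If $\varepsilon=0$, take the indicator vector of a basis. Suppose $\varepsilon>0$. As there are no loops, $\nu(A)\le\binom{|A|}2$, and so $L(x)\le x(N)^2/2$. The ratio thus tends to 0 at the origin, and the supremum is attained by compactness. Choose a maximizer $x$ with minimal support $S$. Since $L(x)>0$, we have $|S|\ge2$.

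Call $T$ *tight* if $x(T)=r(T)$. Suppose that some $i\in S$ lies in no tight set. Then $x_i$ can be moved in both directions within $\mathcal P(\mathcal M)$. The function $y\mapsto L(y)-\varepsilon y(N)$ is affine in $y_i$, is nonpositive on $\mathcal P(\mathcal M)$, and vanishes at $x$. So it still vanishes when $x_i$ is set to 0. This contradicts the minimality of $S$.

Hence the union $T$ of all tight sets contains $S$. It is tight by submodularity, so $r(S)\le r(T)=x(T)=x(S)\le r(S)$. ∎

*Proof of Theorem 1.2.* For the upper bound, take $x$ and $S$ from Lemma 4.3, and apply Lemma 4.2(b) to $\mathcal M|S$. This gives
$$1-\kappa(\mathcal M)\le\frac65\Big(\frac{s(\mathcal M|S)}{r(S)}\Big)^{1/3}\le\frac65\,\sigma(\mathcal M)^{1/3}.$$

For the lower bound, let $S$ be any set with $s=s(\mathcal M|S)\ge1$. There is an independent set $C\subseteq S$ such that a restriction of $(\mathcal M|S)/C$ is a direct sum of $s$ parallel pairs. Let $x$ be 1 on $C$, $1/2$ on these pairs, and 0 elsewhere. It is the average of the indicator vectors of two independent sets, and $x(N)=|C|+s\le r(S)$. The nullity of $R(x)$ is the number of pairs it contains, so $L(x)=s/4$. Hence $1-\kappa(\mathcal M)\ge s/(4r(S))$.

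*Tightness of the lower bound.* The circuit $\mathcal U_{m,m+1}$ has $\sigma=1/m$. Its only dependent set is $N$, which has nullity 1, so Lemma 4.3 gives $1-\kappa\le1/m$.

*Tightness of the upper bound.* Let $m\ge2$. Let $N$ be the disjoint union of a part $N_0$ of size $m^3$ and parts $N_1,\dots,N_m$ of size $2m^2$. Write $N_J=\bigcup_{k\in J}N_k$. Put
$$w_0=m^3,\qquad w_k=m^2+m-k\quad(1\le k\le m),\qquad g(k)=w_0+\dots+w_{k-1},$$
with $g(0)=0$. The increments $w_k$ are positive and strictly decreasing. Let $\mathcal M=\mathcal M_f$, where $f(A)$ is $g$ of the number of parts that meet $A$. A set $I$ is independent exactly when $|I\cap N_J|\le g(|J|)$ for all $J\subseteq\{0,\dots,m\}$.

We first show that $s(\mathcal M)\le1$. Suppose that $C$ is independent and that $\{i_1,j_1\}$ and $\{i_2,j_2\}$ form a direct sum of two parallel pairs in $\mathcal M/C$. Then $I=C+i_1+i_2$ is independent. The dependent set $C+i_1+j_1$ violates the constraint of some $J_1$. As $C+j_1$ is independent, $i_1\in N_{J_1}$. As $I$ is independent, $i_2\notin N_{J_1}$ and $|I\cap N_{J_1}|=g(|J_1|)$. Define $J_2$ symmetrically. Neither of $J_1,J_2$ contains the other, so strict concavity gives
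$$g(|J_1\cup J_2|)+g(|J_1\cap J_2|)<g(|J_1|)+g(|J_2|)=|I\cap N_{J_1\cup J_2}|+|I\cap N_{J_1\cap J_2}|.$$
This contradicts the independence of $I$. The set $N$ is dependent, and every dependent set has rank at least $m^3$. Hence $0<\sigma(\mathcal M)\le m^{-3}$.

Now let $x$ be 1 on $N_0$ and $1/2$ elsewhere. The set $N_0$ together with half of each other part is independent, so $x\in\mathcal P(\mathcal M)$. Also $x(N)=2m^3$. Let $Y_k=|R(x)\cap N_k|$, and let $J$ consist of 0 and all $k\ge1$ with $Y_k>m^2+m$. Then
$$\nu(R(x))\ge|R(x)\cap N_J|-g(|J|)\ge\sum_{k=1}^m(Y_k-m^2-m)_+.$$
For $k\ge1$, the variable $Y_k$ is binomial with mean $m^2$ and variance $m^2/2$. By the central limit theorem, $\Pr[Y_k\ge m^2+2m]$ tends to a positive constant. Thus $L(x)=\Omega(m^2)$, and $1-\kappa(\mathcal M)=\Omega(1/m)=\Omega(\sigma(\mathcal M)^{1/3})$. ∎

Lemma 4.2(a) lets us remove the assumption $f(\emptyset)=0$ from Corollary 3.1(a), at the price of a constant factor in the loss.

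**Corollary 4.1.** *If $f$ is $\ell$-coarse, then $\kappa(\mathcal M_f)\ge1-1/\sqrt{2\ell}$.*

*Proof.* For a cyclic flat $F$, let $c(F)$ be the number of connected components of $\mathcal M_f|F$, and put $\Phi(F)=\frac2\ell r_f(F)-c(F)$. Each component has at least two elements, so its rank equals its $f$-value by Lemma 2.3(c).

Let $F\subsetneq F'$ be cyclic flats. Every component of $F$ lies in a component of $F'$. A component $K$ of $F'$ that contains $k$ components of $F$ contributes
$$\tfrac2\ell\big(r_f(K)-r_f(K\cap F)\big)+k-1$$
to $\Phi(F')-\Phi(F)$. If $K$ is itself a component of $F$, the contribution is 0. If $k\ge2$, it is at least 1. In the remaining cases the rank difference is positive, because $F$ is a flat. It is then at least $\ell$ by coarseness, and the contribution is again at least 1.

Thus $\Phi(F')\ge\Phi(F)+1$. Since $\Phi(\emptyset)=0$, we get $h(\mathcal M_f)\le2r_f(N)/\ell$. Restrictions of $f$ are also $\ell$-coarse, so $h(\mathcal M_f|S)\le2r_f(S)/\ell$ for all $S$. Lemmas 4.3 and 4.2(a) complete the proof. ∎

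The $(a,b)$-sparsity matroid is $\mathcal M_f$ for $f(A)=a\,v(A)-b$, where $v(A)$ counts the vertices incident to the edge set $A$. For a loopless multigraph and integers $0\le b<2a$, this $f$ is $\min(a,2a-b)$-coarse.

By the equivalence recalled in Section 1, the two main theorems have the following consequence.

**Corollary 4.2.** *Every loopless $\ell$-separated matroid has a $\big(1-\frac{\ell^\ell e^{-\ell}}{\ell!}\big)$-balanced CR scheme. A sequence $(\mathcal M_n)$ of loopless matroids has CR schemes with balance tending to 1 if and only if $\sigma(\mathcal M_n)\to0$.*

These schemes are offline. We leave open whether the constant $1-\delta_\ell$ can be attained for $\ell$-separated matroids when the elements arrive in random order. We also do not know whether the constant $1/2$ in Lemma 4.2(a) can be lowered to $1/\sqrt{2\pi}$, the value forced by uniform matroids.
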